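# Which Complex Losses and Constraints Reduce to Cost-Sensitive Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to optimize a complex loss under constraints is to call a cost-sensitive learner repeatedly and output a mixture of its answers. We determine what such reductions can guarantee, in the worst case over the base class. For arbitrary losses and constraints we give an algorithm and a lower bound whose numbers of calls, at fixed accuracy, are polynomially related when the number of labels is fixed, and quasi-polynomially related otherwise.

For problems that are symmetric in $M$ groups or classes, with a fixed number of group types and of bounded statistics per group, the answer is explicit. The best attainable regret for a Lipschitz loss is the largest increase in loss that averaging across groups can cause. It can be approached with a number of calls independent of $M$, while beating it by a constant takes exponentially many. For lower semicontinuous problems that depend only on the distribution of the group statistics, this gives a dichotomy. Every fixed accuracy, measured on average over groups, is reachable with a bounded number of calls if the problem obeys the Pigou–Dalton transfer principle. Otherwise some fixed accuracy requires exponentially many calls. We also prove matching NP-hardness results for rational instances with linear side constraints, which hold for all algorithms.

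## 1 INTRODUCTION

Classifiers are often judged by how their performance is spread over many groups or classes. Many of the resulting objectives are not convex:

- **Parity of ratios:** A lender may require equal precision, or equal $F_1$, in every region it serves.
- **Inequality penalties:** A designer may add an index of inequality between groups, such as the Gini coefficient, to the error rate.
- **Averaged scores:** A retrieval system may be scored by its $F_1$ averaged over users or classes.
- **Trimmed objectives:** A service may discount the few groups on which it does worst, because their labels are unreliable.

Narasimhan [16], building on [17], showed that convex and fractional-convex losses with convex constraints can be optimized by a sequence of cost-sensitive problems. The output is a random mixture of the classifiers found along the way. We ask how far this method can go, and what the best guarantee is when it cannot reach the optimum.

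Convexity turns out not to be the boundary. With many groups, the first two objectives above need a number of calls that does not grow with the number of groups. The last two need exponentially many. We prove three results.

*Arbitrary losses and constraints.* To any set of acceptable confusion matrices we associate a larger set, its *shadow* at budget $N$. A reduction with far fewer than $N$ calls can be forced to end near any given point of the shadow. Conversely, with $k$ statistics per group, $N^{O(\log k/\epsilon^2)}\,\mathrm{poly}(k/\epsilon)$ calls suffice to end within $2\epsilon$ of the shadow (Theorems 1 and 2). No convexity, continuity or symmetry is assumed.

*The optimal regret for symmetric losses.* Suppose the groups fall into a fixed number of interchangeable types and $k$ is fixed. For a symmetric Lipschitz loss $\psi$, let $\Gamma(\psi)$ be the largest increase in loss caused by averaging within types. One algorithm attains regret $\Gamma(\psi)+O(\epsilon)$ for all such losses, with a number of calls independent of $M$. Beating $\Gamma(\psi)$ by a constant takes $e^{\Omega(M)}$ calls (Theorem 7).

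*A dichotomy.* Suppose further that the loss and constraints are a lower semicontinuous function of the empirical distribution of the group statistics. Then subexponentially many calls suffice at every fixed accuracy exactly when averaging two groups of one type never increases the loss or breaks a constraint (Theorem 8). This is the transfer principle of welfare economics.

The bounds on calls concern mixtures of base classifiers and are worst-case over the base class. Particular classes can be easier, and predictors outside the class can do better. Our NP-hardness results allow arbitrary algorithms and classifiers, but take linear constraints as part of the input.

**Related Work.** Reductions are known for linear constraints [1], and for convex and ratio objectives [16, 17, 18]. Recent extensions cover multi-label prediction [22] and general post-processing under constraints [9]. Celis et al. [7] handle linear-fractional fairness constraints by enumerating linear subproblems. The closest algorithmic work is that of Alabi, Immorlica and Kalai [2]. They optimize any Lipschitz function of group performance at a cost exponential in the number of groups, and give a faster method under convexity. We identify when the exponential cost is necessary. Omnipredictors [14] output predictors outside the base class, so our bounds on calls do not apply to them.

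Several of our tools have precedents. Hiding a point outside a ball is a classical device for oracle lower bounds [4], and Vondrák's symmetry gap [23] uses averaging to prove hardness of submodular maximization. Basu and Oertel [5] bound oracle complexity over non-convex sets through centerpoints and Helly numbers. The branching in Algorithm 2 resembles that in [13]. Theorem 5 is a quantitative finite version of the link between weak closure and majorization [20]. Guessing a sorted cost vector is used in symmetric norm minimization [8]. Encoding Label Cover by linear constraints follows [6, 12]. To our knowledge, the characterization by shadows, the optimal regret and the dichotomy are new.

## 2 PRELIMINARIES

**Notations:** Let $\Delta_k$ be the probability simplex in $\mathbb R^k$, with $k\ge2$, and let $\mathcal U=\Delta_k^M$. For $w,c\in\mathbb R^{M\times k}$ put
$$\langle w,c\rangle=\frac1M\sum_{a=1}^M w_a\cdot c_a,\qquad \|c\|=\frac1M\sum_{a=1}^M\|c_a\|_1,\qquad |c|=\langle c,c\rangle^{1/2}.$$
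Then $\|c\|\le\sqrt k\,|c|$, and the dual of $\|\cdot\|$ is the maximum norm. Distances refer to $\|\cdot\|$, so accuracy is measured on average over groups. Throughout, $\epsilon\in(0,1]$ and logarithms are natural.

Let $D$ be a distribution of an instance $X$, a label $Y\in[n]$ and a group $A$. The instance need not reveal the group. Let $\mathcal H$ be a class of randomized classifiers that is closed under mixtures. We summarize $h\in\mathcal H$ by a *profile* $c[h]\in\mathcal U$, which is affine in $h$ and has one entry for each of $M$ *units*.

**Example 1 (Confusion matrices).** *The units are groups, $k=n^2$, and $c_a[h]$ is the confusion matrix of $h$ on group $a$. The case $M=1$ is ordinary multiclass classification.*

**Example 2 (Recalls).** *The units are classes, $k=2$, and $c_a[h]$ lists the recall and the error rate on class $a$.*

**Example 3 (One-versus-all counts).** *Restrict to classifiers that predict each class with probability at most $B/n$. The units are classes and $k=3$. The entry $c_a[h]$ lists the true and false positive masses of class $a$, scaled by $n/B$, followed by the remainder to one.*

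We assume that $\mathcal C=\{c[h]:h\in\mathcal H\}$ is compact. It lies in the polytope $\mathcal V\subseteq\mathcal U$ of profiles compatible with the law of $(A,Y)$. Every point of $\mathcal V$ is attained under the distribution $D^\circ$ in which $X=(A,Y)$.

A loss $\psi$ and constraints $\phi_j\le 0$ define a *problem* $F:\mathcal V\to\mathbb R\cup\{+\infty\}$, equal to $\psi$ on feasible profiles and $+\infty$ elsewhere. We assume the problem is feasible over $\mathcal C$. A *goal* is any nonempty set $S\subseteq\mathcal V$, typically a sublevel set of $F$.

A *$\theta$-accurate cost-sensitive learner* takes costs $W\in[-1,1]^{M\times k}$. It returns $h\in\mathcal H$ and an estimate $u\in\mathcal U$ with
$$\|u-c[h]\|\le\theta,\qquad \langle W,u\rangle\le\min_{c\in\mathcal C}\langle W,c\rangle+\theta .$$
A *reduction* knows the problem, calls the learner adaptively, may use randomness, and outputs a mixture of the returned classifiers. Our algorithms assume $\theta\le\epsilon^2/(4k)$. Our lower bounds hold even for $\theta=0$ and unlimited computation.

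An *explicit instance* consists of a finitely supported rational distribution and rational linear constraints on the profile. Its class $\mathcal H$ contains all randomized classifiers that meet those constraints, so an exact learner is a linear program. In hardness statements, all priors and other fixed parameters are rational.

**Symmetric problems.** Partition the units into $r$ *types*, such that permuting units within a type preserves $\mathcal V$. Groups with equal base rates can share a type, as can classes with equal priors. Let $\Sigma$ be the group of these permutations. A loss is *symmetric* if it is $\Sigma$-invariant. Write
$$z\preceq x\quad\text{if}\quad z\in\operatorname{conv}(\Sigma x).$$
This is multivariate majorization within types [15]. By Birkhoff's theorem, it means that $z_a=\sum_b\Pi_{ab}x_b$ for a doubly stochastic matrix $\Pi$ that does not mix types.

To compare different sizes, fix $k$ and the list of types. Let $\mu_c$ be the empirical distribution of the pairs $(\text{type of }a,\,c_a)$. A problem is *anonymous* if $F(c)=\mathcal F(\mu_c)$ at all sizes, for a single function $\mathcal F$ that is lower semicontinuous under weak convergence.

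In all three examples, a concatenation of $R$ profiles from $\mathcal V$ is a valid profile for the problem with $R$ copies of each unit. We write $x^{(R)}$ for $R$ copies of $x$.

An anonymous problem obeys the ***transfer principle*** if replacing the entries of two units of one type by their midpoint never increases $F$.

## 3 ALGORITHMS

### 3.1 Approaching a Convex Set

Both main algorithms use a version of Gilbert's method [11]. It either brings a mixture close to a given convex set or separates that set from $\mathcal C$.

**Algorithm 1** APPROACH

```
Input: nonempty compact convex Z ⊆ U
(h, u) = learner(0); choose any y ∈ Z
While ‖u − y‖ > ε do
    W = u − y
    (h', u') = learner(W);  y' = a maximizer of <W, ·> over Z
    If <W, u' − y'> > |W|²/2 then return (FAIL, W)
    γ = |W|²/16
    (h, u, y) = (1 − γ)(h, u, y) + γ(h', u', y')
End While
Output: (h, u)
```

### 3.2 Arbitrary Losses and Constraints

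The obstacle to a reduction is a profile that no single cost matrix can tell apart from a random acceptable profile.

**Definition (Shadow).** *For $N\ge2$, the set $\mathrm{sh}_{N,\epsilon}(S)$ consists of those $z\in\mathcal U$ for which some finitely supported distribution $\rho$ on $S$ satisfies*
$$\mathbf P_{x\sim\rho}\big(\langle w,x-z\rangle\ge\epsilon\big)\le 1/N\qquad\text{for all }w\in[-1,1]^{M\times k}.$$

The shadow contains $S$, and it shrinks as $N$ grows or $\epsilon$ decreases. If $S$ is convex, its shadow lies within $\epsilon$ of $S$.

For $z$ outside the shadow, Lemma 11 gives a distribution $\lambda_z$ on $[-1,1]^{M\times k}$ such that
$$\mathbf P_{w\sim\lambda_z}\big(\langle w,x-z\rangle\ge\epsilon/2\big)\ge1/N\qquad\text{for all }x\in S.\tag{1}$$

Algorithm 2 maintains a guess $z$ of an unknown point of $\mathcal C\cap S$. Outside the shadow, it draws a direction from $\lambda_z$. Inside the shadow, it tries to realize $z$, and a failure supplies a direction.

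**Algorithm 2** SHADOW

```
Input: goal S, budget N, failure probability δ
Repeat ⌈N^(8 log k / ε²) · log(1/δ)⌉ times
    z = the profile with uniform entries;  t = 0
    While t ≤ log k do
        If z ∈ sh_{N,ε}(S) then
            Run APPROACH({z}); if it succeeds, output its classifier and stop
            Otherwise let w be the returned W, and γ = ε²/(4k)
        Else draw w from λ_z, and let γ = ε/2
        Multiply each z[a,j] by exp(γ·w[a,j]) and renormalize each unit
        t = t + γ²/2
    End While
End Repeat
```

We bound only the number of calls made by this algorithm. The cost of computing the shadow depends on $S$.

### 3.3 Symmetric Losses and Constraints

For symmetric problems there is a deterministic algorithm that does not need to know the loss. It builds a short menu of classifiers, from which a choice is made afterwards.

Take an $\epsilon$-net of $\Delta_k$ in $\ell_1$ with $\ell\le(9/\epsilon)^k$ points (Lemma 12), and call one point the default. Put $b=\lceil\epsilon M/(r\ell)\rceil$. A *pattern* is a profile with entries in the net in which, within each type, every non-default point occurs a multiple of $b$ times. Up to $\Sigma$, the number of patterns is at most
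$$T=(1+r\ell/\epsilon)^{r\ell},$$
which is independent of $M$.

The algorithm also accepts side constraints $c\in P$, for a polytope $P\subseteq\mathcal U$ that need not be symmetric. The default is $P=\mathcal U$.

**Algorithm 3** MENU

```
For each pattern ν, up to permutations in Σ, do
    Z = { y ∈ P : ‖y − z‖ ≤ 3ε for some z ⪯ ν }
    If Z is nonempty and APPROACH(Z) succeeds, add its output (h, u) to the menu
End For
Output: the menu
```

## 4 GUARANTEES AND LOWER BOUNDS

All proofs appear in the appendix.

**Arbitrary Losses and Constraints.** The first two theorems show that a reduction can reach the shadow, and cannot exclude any part of it.

**Theorem 1 (Guarantee for SHADOW).** *Let $S$ be any goal that meets $\mathcal C$, and let $\delta\le1/3$. With probability at least $1-\delta$, Algorithm 2 returns a classifier whose profile is within $2\epsilon$ of $\mathrm{sh}_{N,\epsilon}(S)$. The number of calls is*
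$$O\big(N^{8\log k/\epsilon^2}\,k^3\epsilon^{-6}\log k\,\log(1/\delta)\big).$$

**Theorem 2 (Lower Bound).** *Let $z\in\mathrm{sh}_{N,\epsilon}(S)$. For every reduction making at most $Q$ calls, there are a class on $D^\circ$ whose profile set meets $S$, and an exact learner for it, such that the output profile is within $\epsilon$ of $z$ with probability at least $1-Q/N$. In Example 1 this remains true if costs may depend on the instance.*

Call a sequence of goals, indexed by $M$, *reducible* if for every $\epsilon$ some reduction has the following property. Given an exact learner for any class that meets the goal, it makes polynomially many calls and comes within $\epsilon$ of the goal with probability at least $2/3$.

**Corollary 3 (Characterization).** *For fixed $k$, the goals $S_M$ are reducible if and only if, for every $\epsilon$, there are $\epsilon'>0$ and a polynomial $N(M)$ such that $\mathrm{sh}_{N(M),\epsilon'}(S_M)$ lies within $\epsilon$ of $S_M$ for all $M$. When $k$ may grow, the same equivalence holds with both polynomials replaced by quasi-polynomials in $Mk$.*

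**Symmetric Losses and Constraints.** Here majorization takes the place of the shadow. Given an attainable profile, the menu comes close to some average of its permutations.

**Theorem 4 (Guarantee for MENU).** *Algorithm 3 makes at most $34kT/\epsilon^2$ calls and returns at most $T$ pairs $(h,u)$. Each $h$ mixes at most $34k/\epsilon^2$ returned classifiers. Each $u$ is within $\epsilon$ of $c[h]$ and of $P$. For every $x\in\mathcal C\cap P$, some $u$ is within $7\epsilon$ of a profile $z\preceq x$. For fixed $k,r,\epsilon$, the work outside the learner takes polynomial time.*

No particular average can be avoided efficiently.

**Theorem 5 (Exponential Lower Bound).** *Let $M\ge64r\epsilon^{-2}(144/\epsilon)^k$ and $N=\frac12e^{\epsilon^2M/32}$. If $x\in\mathcal V$ and $z\preceq x$, then $z\in\mathrm{sh}_{N,\epsilon}(\Sigma x)$.*

**Theorem 6 (NP-hardness).** *Fix $\epsilon$ and rational profiles $x\in\mathcal V$ and $z\preceq x$, with $z\notin\Sigma x$. Consider explicit instances on $D^\circ$ with $R$ copies of each unit, where $R$ is part of the input. It is NP-hard to distinguish the following cases:*

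1. *Some feasible profile is a type-preserving permutation of $x^{(R)}$.*
2. *Every feasible profile is within $\epsilon$ of $z^{(R)}$.*

**Optimal Regret.** The regret of $h$ is $\psi(c[h])-\min_{\mathcal C}\psi$. Define the *transfer gap*
$$\Gamma(\psi)=\max\{\psi(z)-\psi(x):x\in\mathcal V,\ z\preceq x\}.$$
For an anonymous loss, let $\Gamma^*(\psi)$ be its supremum over all sizes.

**Theorem 7 (Optimal Regret).** *Let $\psi$ be symmetric and $G$-Lipschitz on $\mathcal U$.*

*(a) The menu item with the smallest $\psi(u)$ has regret at most $\Gamma(\psi)+8G\epsilon$.*

*(b) For $M$ as in Theorem 5, every reduction with at most $\frac16e^{\epsilon^2M/32}$ calls has, on some class, regret at least $\Gamma(\psi)-G\epsilon$ with probability at least $2/3$.*

*(c) Suppose $\psi$ is anonymous and $G$-Lipschitz at every size. For each fixed $0<\delta\le\Gamma^*(\psi)$, it is NP-hard to find a feasible classifier with regret at most $\Gamma^*(\psi)-\delta$ on explicit instances.*

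If $\psi$ can be evaluated efficiently, (a) is a polynomial-time algorithm on explicit instances for fixed $k,r,\epsilon$. Parts (a) and (c) then identify $\Gamma^*(\psi)$ as the exact approximation threshold, unless P = NP.

**The Dichotomy.** Call a classifier *$\epsilon$-optimal* if its profile is within $\epsilon$ of some $c\in\mathcal V$ with $F(c)\le\min_{\mathcal C}F$. For Lipschitz losses and constraint functions, this implies regret and constraint violations of order $\epsilon$.

**Theorem 8 (Dichotomy).** *Let $F$ be anonymous, with $k$ and the list of types fixed.*

*(a) If $F$ obeys the transfer principle, then for every $\epsilon$ an $8\epsilon$-optimal classifier can be selected from the menu with no further calls. The number of calls is therefore independent of $M$.*

*(b) Otherwise there is an $\epsilon>0$ such that any reduction that is $\epsilon$-optimal with probability at least $2/3$ on every class makes $e^{\Omega(M)}$ calls, for infinitely many $M$.*

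*(c) If the principle fails at a rational profile, then for some $\epsilon>0$ it is NP-hard, on explicit instances, to find an $\epsilon$-optimal classifier whose profile is within $\epsilon$ of $\mathcal C$.*

In case (a), suppose the loss and constraint functions are continuous and the learner's accuracy parameter $\theta$ tends to zero in probability as the sample grows. Letting $\epsilon$ decrease slowly enough then gives an algorithm that is consistent in the sense of [16].

The bound $T$ is exponential in a power of $1/\epsilon$. A dependence of this form is unavoidable.

**Proposition 9.** *In Example 2 with one type, for every large even $J$ there is an anonymous $1$-Lipschitz loss that obeys the transfer principle and has the following property. With $2J$ classes, attaining regret below $1/(16J^2)$ with probability at least $2/3$ requires $e^{\Omega(J)}$ calls.*

## 5 EXAMPLES

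**Problems that obey the principle.** A transfer is the midpoint of a profile and one of its permutations. Every anonymous problem with convex sublevel sets therefore obeys the principle. This includes the anonymous convex and fractional-convex problems of [16].

The principle is preserved by sums, minima and all other nondecreasing combinations. It thus holds for mean error plus the Gini coefficient of the group errors, which is a linear loss plus a fractional-convex one.

It also holds for any constraint asking all groups to lie in a common member of a family of convex sets. Equal precision and equal $F_1$ have this form, as does the requirement that $Y$ be independent of $A$ given the prediction. Theorem 4 does not use equality of base rates within a type, so one type suffices for all of these examples.

**Averaged scores.** Let $\psi(c)=\frac1M\sum_af(c_a)$ with $f$ Lipschitz, one type, and $\mathcal V=\mathcal V_0^M$. If $\check f$ is the convex envelope of $f$ on $\mathcal V_0$, then
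$$\Gamma^*(\psi)=\max_{v\in\mathcal V_0}\big(f(v)-\check f(v)\big).$$
For the upper bound, $z\preceq x$ implies $\sum_a\check f(z_a)\le\sum_af(x_a)$. For the lower bound, let the entries of $x$ approximate a mixture attaining $\check f(v)$, and let every entry of $z$ be their mean.

For instance, consider binary $F_1$ averaged over groups with base rate $p$, and put $\beta=2p/(1+p)$. At full recall and false positive rate $s$, the score is $1/(1+(\beta^{-1}-1)s)$. Its largest distance below the chord over $[0,1]$ is $(1-\sqrt\beta)^2$. For $p=0.05$, the optimal regret therefore exceeds $0.47$.

**Trimmed error.** Let $\psi$ be the mean error after discarding the worst fraction $q$ of the units, with one type. If $z\preceq x$, then $\psi(z)$ is at most the untrimmed mean error of $x$, which is at most $\psi(x)+q$. Equality is approached when $x$ has error one on a fraction $q$ of the units and zero elsewhere, and $z$ is constant. Hence $\Gamma^*(\psi)=q$.

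A single call minimizing the untrimmed mean already has regret at most $q$. In the worst case, improving on that one call by any constant takes exponentially many.

## 6 CONCLUSION

The guarantees available from cost-sensitive reductions are governed by the shadow of the goal. For anonymous problems with finitely many types, this gives an exact optimal regret and identifies the transfer principle as the boundary of tractability. It remains to find the best dependence on $\epsilon$, and the corresponding thresholds for learners that may leave the base class when there are no side constraints.

## A PROOFS

### A.1 Three Lemmas

**Lemma 10.** *APPROACH$(Z)$ makes at most $34k/\epsilon^2$ calls. On success, $u$ is within $\epsilon$ of $Z$ and within $\theta$ of $c[h]$. On failure,*
$$\langle W,c-y\rangle>\epsilon^2/(4k)\qquad\text{for all }c\in\mathcal C,\ y\in Z.$$
*In particular, it succeeds whenever $Z$ meets $\mathcal C$.*

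*Proof.* The entries of $W$ lie in $[-1,1]$. Put $\alpha=|W|^2\le2$ and $v=u'-y'$. Inside the loop $\|W\|>\epsilon$, so $\alpha>\epsilon^2/k$.

If the routine does not fail in this iteration, then $\langle W,v-W\rangle\le-\alpha/2$. Also $|v-W|^2\le8$. The next value of $\alpha$ is therefore at most
$$\alpha-\gamma\alpha+8\gamma^2=\alpha-\alpha^2/32.$$
So $1/\alpha$ grows by at least $1/32$ per update, and there are at most $32k/\epsilon^2+2$ calls in total.

The claim on success follows from the stopping rule and convexity of the norm. On failure,
$$\langle W,c-y\rangle\ge\langle W,u'-y'\rangle-\theta>\alpha/2-\theta\ge\epsilon^2/(4k).\qquad\blacksquare$$

**Lemma 11.** *If $z\notin\mathrm{sh}_{N,\epsilon}(S)$, then some distribution $\lambda_z$ satisfies (1).*

*Proof.* Take a finite $\epsilon/4$-net of $[-1,1]^{M\times k}$ in the maximum norm. Say that a net point $w$ *detects* $x$ if $\langle w,x-z\rangle\ge\epsilon/2$.

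Since $\|x-z\|\le2$, rounding a cost matrix to the net changes its inner product with $x-z$ by at most $\epsilon/2$. Hence, for every finitely supported $\rho$ on $S$, some net point detects $x\sim\rho$ with probability above $1/N$.

Identify points of $S$ that are detected by the same net points. This gives a finite zero-sum game, and the minimax theorem supplies $\lambda_z$. ∎

**Lemma 12.** *For $\eta\in(0,1]$, the simplex $\Delta_k$ has an $\eta$-net in $\ell_1$ with at most $(9/\eta)^k$ rational points.*

*Proof.* Use the points with denominator $m=\lceil k/\eta\rceil$. Any point of $\Delta_k$ can be rounded to one of them by moving each coordinate by at most $1/m$. Their number is at most $\binom{m+k}{k}\le(e(m+k)/k)^k\le(3e/\eta)^k$. ∎

### A.2 Proof of Theorem 1

By Lemma 10, any output is within $\epsilon+\theta\le2\epsilon$ of the shadow. It remains to bound the probability of an output and the number of calls.

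Fix $x\in\mathcal C\cap S$ and define
$$\Phi(z)=\frac1M\sum_a\mathrm{KL}(x_a\,\|\,z_a).$$
At the start of a repetition, $\Phi\le\log k$. By Hoeffding's lemma, an update changes $\Phi$ by
$$-\gamma\langle w,x\rangle+\frac1M\sum_a\log\sum_jz_{aj}e^{\gamma w_{aj}}\ \le\ -\gamma\langle w,x-z\rangle+\frac{\gamma^2}{2}.$$

Call an update *good* if $\langle w,x-z\rangle\ge\gamma$. A good update decreases $\Phi$ by at least $\gamma^2/2$. Every update following a failure of APPROACH is good, by Lemma 10. Every random update is good with conditional probability at least $1/N$, by (1).

As long as all updates are good, $t\le\log k-\Phi(z)\le\log k$. Such a repetition cannot leave the loop through its test on $t$. Since $t$ increases by at least a fixed amount at each step, it must end with an output.

Each random update adds $\epsilon^2/8$ to $t$. So a history of good updates contains at most $8\log k/\epsilon^2$ random ones. A repetition therefore produces an output with probability at least $N^{-8\log k/\epsilon^2}$, and all repetitions fail with probability at most $\delta$.

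Each failure of APPROACH adds $\epsilon^4/(32k^2)$ to $t$. A repetition thus invokes APPROACH at most $1+32k^2\epsilon^{-4}\log k$ times. Lemma 10 gives the stated number of calls. ∎

### A.3 Proofs of Theorem 2 and Corollary 3

*Proof of Theorem 2.* Let $\rho$ witness that $z$ is in the shadow. Let $\mathcal B$ be the closed ball of radius $\epsilon$ about $z$ in $\mathbb R^{M\times k}$. We first show that
$$\rho(E)\le1/N\quad\text{for every convex set }E\text{ disjoint from }\mathcal B.\tag{2}$$
If $E$ is nonempty, separation gives $w$ with $\|w\|_\infty=1$ and
$$\langle w,y\rangle\ge\sup_{\mathcal B}\langle w,\cdot\rangle=\langle w,z\rangle+\epsilon\qquad\text{for all }y\in E.$$
The definition of the shadow now gives (2).

Put $\mathcal C_0=\mathcal V\cap\mathcal B$. This set is nonempty by (2), because $\rho(\mathcal V)=1$. For each $W$, fix a *default answer*: a classifier on $D^\circ$ whose profile minimizes $\langle W,\cdot\rangle$ over $\mathcal C_0$.

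For $x$ in the support of $\rho$, let $\mathcal H_x$ consist of the classifiers with profile in $\operatorname{conv}(\mathcal C_0\cup\{x\})$. Its learner gives the default answer whenever that answer is optimal. Otherwise it returns a classifier with profile $x$. This learner is exact, and it departs from the default only when $x$ lies in
$$E_W=\Big\{y\in\mathcal V:\langle W,y\rangle<\min_{\mathcal C_0}\langle W,\cdot\rangle\Big\}.$$
The set $E_W$ is convex and disjoint from $\mathcal B$, so $\rho(E_W)\le1/N$.

Fix the reduction's random bits and run it against the default answers. It makes at most $Q$ queries, and they do not depend on $x$. With probability at least $1-Q/N$ over $x\sim\rho$, its run on $\mathcal H_x$ is the same. Its output then has profile in $\mathcal C_0$. Averaging over the random bits and fixing a suitable $x$ proves the claim.

In Example 1, a classifier on $D^\circ$ is an affine function of its profile, up to null sets. Any instance-dependent expected cost is therefore affine in the profile, and the same proof applies. ∎

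*Proof of Corollary 3.* Suppose the condition on shadows holds. Decreasing $\epsilon'$ only shrinks the shadow, so we may assume $\epsilon'\le\epsilon$. Theorem 1 with parameter $\epsilon'$ then comes within $3\epsilon$ of the goal, using polynomially many calls.

Conversely, suppose $Q\ge1$ calls suffice for accuracy $\epsilon$, and let $z\in\mathrm{sh}_{3Q,\epsilon}(S_M)$. On the class given by Theorem 2, the output is within $\epsilon$ of $z$ with probability at least $2/3$. It is also within $\epsilon$ of $S_M$ with probability at least $2/3$. Both events can occur together, so $z$ is within $2\epsilon$ of $S_M$.

Raising a quasi-polynomial in $Mk$ to the power $O(\log k)$ gives another quasi-polynomial. This proves the last assertion. ∎

### A.4 Proof of Theorem 4

The counts and the bounds on each pair follow from Lemma 10.

Let $x\in\mathcal C\cap P$. Round each entry of $x$ to the net, which moves $x$ by at most $\epsilon$. Next, in each type, round the count of each non-default point down to a multiple of $b$, assigning the surplus units to the default. This changes at most $r\ell(b-1)\le\epsilon M$ units, and moves the profile by at most $2\epsilon$. Hence $\|\sigma x-\nu\|\le3\epsilon$ for some listed pattern $\nu$ and some $\sigma\in\Sigma$.

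Since $\sigma^{-1}\nu\preceq\nu$, the set $Z$ for this pattern contains $x$. So APPROACH succeeds. Its estimate $u$ is within $4\epsilon$ of a convex combination $\sum_{\tau\in\Sigma}\alpha_\tau\,\tau\nu$. Permutations are isometries, so this combination is within $3\epsilon$ of
$$z=\sum_{\tau\in\Sigma}\alpha_\tau\,\tau\sigma x\preceq x.$$

Finally, $Z$ is the projection of a polyhedron of polynomial size, with the entries of a doubly stochastic matrix among its variables. For fixed $k,r,\epsilon$, the algorithm solves a bounded number of linear programs over such sets. This takes polynomial time [21]. ∎

### A.5 Proof of Theorem 5

Write $z_a=\sum_b\Pi_{ab}x_b$, where $\Pi$ is doubly stochastic and does not mix types. Draw indices $I_a$ independently with $\mathbf P(I_a=b)=\Pi_{ab}$, and put $\xi_a=x_{I_a}$. Then $\mathbf E\xi=z$. For $w\in[-1,1]^{M\times k}$, Hoeffding's inequality gives
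$$\mathbf P\big(\langle w,\xi-z\rangle\ge\epsilon/2\big)\le e^{-\epsilon^2M/8}.\tag{3}$$

We next show that $\xi$ is usually close to a permutation of $x$. By Lemma 12, we can partition $\Delta_k$ into $\ell'\le(144/\epsilon)^k$ cells of $\ell_1$ diameter at most $\epsilon/8$. For each pair $i$ consisting of a type and a cell, let $m_i$ and $m_i'$ count the corresponding entries of $x$ and $\xi$.

The columns of $\Pi$ sum to one, so $\mathbf Em_i'=m_i$. By independence, $\operatorname{Var}m_i'\le m_i$.

Match entries of $\xi$ and $x$ with the same type and cell as far as possible. Match the remaining $\frac12\sum_i|m_i'-m_i|$ entries arbitrarily within types. If $d(\xi)$ is the distance from $\xi$ to $\Sigma x$, this gives
$$\mathbf E\,d(\xi)\le\frac\epsilon8+\frac1M\sum_i\sqrt{m_i}\le\frac\epsilon8+\sqrt{\frac{r\ell'}M}\le\frac\epsilon4.$$
Changing one $I_a$ changes $d(\xi)$ by at most $2/M$. McDiarmid's inequality therefore gives
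$$\mathbf P\big(d(\xi)\ge\epsilon/2\big)\le e^{-\epsilon^2M/32}.\tag{4}$$

Let $\xi'$ be a nearest point of $\Sigma x$ to $\xi$. By (3) and (4),
$$\mathbf P\big(\langle w,\xi'-z\rangle\ge\epsilon\big)\le2e^{-\epsilon^2M/32}=1/N$$
for every $w\in[-1,1]^{M\times k}$. The law of $\xi'$ is the required distribution. ∎

### A.6 Proof of Theorem 6

We use the hardness of Label Cover in the following form [3, 10, 19]. For every $\delta>0$ there is an integer $L$ for which the following problem is NP-hard. The input is a biregular bipartite graph with a map $\pi_e:[L]\to[L]$ on each edge $e=(u,v)$. A labelling of the vertices satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. One must distinguish instances in which some labelling satisfies all edges from those in which every labelling satisfies at most a $\delta$ fraction.

Take $\delta=\epsilon^2/k$. Let $\mathcal Q$ be the polytope of assignments of a distribution $p_v\in\Delta_L$ to each vertex, such that $p_v$ is the image of $p_u$ under $\pi_e$ for every edge $e=(u,v)$.

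Since $x$ and $z$ are rational, we can write $z=\frac1m\sum_{b=1}^mx^b$ with each $x^b\in\Sigma x$, allowing repetitions. Since $z\notin\Sigma x$, we may assume $x^1\ne x^2$.

Create one copy of the units for each pair $(v,f)$, where $v$ is a vertex and $f:[L]\to[m]$. The number $R$ of copies is linear in the number of vertices. Map $p\in\mathcal Q$ to the profile whose block $(v,f)$ is
$$c^{v,f}=\sum_{i=1}^Lp_v(i)\,x^{f(i)}.\tag{5}$$
Each block lies in $\mathcal V$, so this profile is attainable. The feasible set of our instance is the image of $\mathcal Q$.

This set can be described by linear constraints on the profile alone. Suppose $f$ and $f'$ differ only at $i$, where they equal $1$ and $2$. Then
$$c^{v,f}-c^{v,f'}=p_v(i)\,(x^1-x^2).$$
So $p$ is an explicit linear function of $c$. Substituting this function into (5) and into the constraints of $\mathcal Q$ gives a description of polynomial size.

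Suppose a labelling satisfies all edges. Its point masses form a point of $\mathcal Q$, for which every block (5) lies in $\Sigma x$. This is case 1.

Suppose instead that every labelling satisfies at most a $\delta$ fraction of the edges, and let $p\in\mathcal Q$. Drawing labels independently from the $p_v$ satisfies the edge $(u,v)$ with probability $\|p_v\|_2^2$. So the average of $\|p_v\|_2^2$ over edges is at most $\delta$. Merging labels cannot decrease a sum of squares, so $\|p_u\|_2^2\le\|p_v\|_2^2$ on each edge. By biregularity, the average of $\|p_v\|_2^2$ over all vertices is at most $\delta$.

For a uniformly random $f$, the profiles $x^{f(i)}$ are independent, have mean $z$, and satisfy $|x^{f(i)}|\le1$. Hence
$$\mathbf E_f\,|c^{v,f}-z|^2\le\|p_v\|_2^2.$$
Averaging over $v$ gives $|c-z^{(R)}|^2\le\delta$. Thus $\|c-z^{(R)}\|\le\sqrt{k\delta}=\epsilon$, which is case 2. ∎

### A.7 Proof of Theorem 7

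(a) Let $x$ minimize $\psi$ over $\mathcal C$. By Theorem 4, some menu item has $\psi(u)\le\psi(x)+\Gamma(\psi)+7G\epsilon$. The selected item satisfies the same bound. Passing from its estimate to its true profile costs at most $G\epsilon$.

(b) Choose $x$ and $z$ attaining $\Gamma(\psi)$. Apply Theorems 5 and 2 with $S=\Sigma x$ and $Q\le N/3$. The resulting class has optimal loss at most $\psi(x)$. With probability at least $2/3$, the output has loss at least $\psi(z)-G\epsilon$.

(c) By continuity, there are rational $z\preceq x$ with $\psi(z)-\psi(x)>\Gamma^*(\psi)-\delta/2>0$. In particular, $z\notin\Sigma x$. Apply Theorem 6 with a rational $\epsilon\le\delta/(2G)$.

In case 1, a feasible profile with regret at most $\Gamma^*(\psi)-\delta$ has loss below $\psi(z)-\delta/2$. It is therefore farther than $\epsilon$ from $z^{(R)}$. In case 2, no feasible profile is that far. Checking the feasibility and distance of the algorithm's output distinguishes the two cases. ∎

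### A.8 Proof of Theorem 8

(a) We first show that $z\preceq x$ implies $F(z)\le F(x)$. Write $z=\lim_mz_m$, where $z_m$ is the average of $2^m$ members of $\Sigma x$. Concatenate these members. The result has the same empirical distribution as $x$, and so the same value of $F$.

Index its blocks by $\{0,1\}^m$. In round $i$, average each unit with its counterpart in the block whose index differs in bit $i$. Each of these steps is a transfer. After $m$ rounds every block equals $z_m$, so $F(z_m)\le F(x)$. Lower semicontinuity gives $F(z)\le F(x)$.

Now select the menu item that minimizes
$$\min\{F(c):c\in\mathcal V,\ \|c-u\|\le7\epsilon\}.$$
By Theorem 4 and the preceding argument, the smallest such value is at most $\min_{\mathcal C}F$. Since $\|u-c[h]\|\le\epsilon$, the selected classifier is $8\epsilon$-optimal.

(b) Let a transfer take $x$ to $z$, with $F(z)>F(x)$. Then $z\preceq x$ and $z\notin\Sigma x$.

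A profile within $3\epsilon$ of $z^{(R)}$ has empirical distribution within Wasserstein distance $3\epsilon$ of $\mu_z$. By lower semicontinuity of $\mathcal F$, there is a rational $\epsilon>0$, independent of $R$, such that all these profiles have $F>F(x)$.

Consequently, if $\mathcal C$ contains a type-preserving permutation of $x^{(R)}$, then every $\epsilon$-optimal profile is farther than $2\epsilon$ from $z^{(R)}$. Since $z^{(R)}\preceq x^{(R)}$, Theorems 5 and 2 show that more than $\frac16e^{\epsilon^2M/32}$ calls are needed for all large $R$.

(c) Take $x$ rational in (b), and apply Theorem 6 with the same $\epsilon$. In case 1, a valid output is within $\epsilon$ of $\mathcal C$ and farther than $2\epsilon$ from $z^{(R)}$. In case 2, no profile has both properties. Both can be checked by linear programming. ∎

### A.9 Proof of Proposition 9

Let $e_a$ be the error rate of class $a$, and put $m_j=(j-\frac12)/J$ for $j\in[J]$. Define
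$$g_j(e)=\frac1M\sum_a|e_a-m_j|-\frac1J\sum_{i=1}^J|m_i-m_j|,\qquad \psi(e)=\frac1J\sum_{j=1}^J\min\Big\{g_j(e),\frac1{4J^2}\Big\}.$$
Each $g_j$ is anonymous, convex and $1$-Lipschitz. So $\psi$ is anonymous and $1$-Lipschitz, and it obeys the transfer principle.

For $s\in[0,1]^J$, let $e(s)$ have the $2J$ entries $m_j\pm s_j/(2J)$. For $i\ne j$, both entries of pair $i$ lie on the same side of $m_j$. Hence $g_j(e(s))=s_j/(2J^2)$, and
$$\psi(e(s))=\frac1{2J^2}\cdot\frac1J\sum_j\min\{s_j,\tfrac12\}.$$

View $s$ as the error rates of an auxiliary problem with $J$ classes. The map $s\mapsto e(s)$ is affine. So an exact learner for an auxiliary class gives an exact learner for its image, and mixtures correspond. Any reduction for $\psi$ thus yields a reduction for the auxiliary problem with the same number of calls.

Apply Theorems 5 and 2 to the auxiliary problem with $\epsilon=1/4$. Take $x$ to have half its error rates $0$ and half $1$, and $z$ to have all error rates $1/2$. On some class, a reduction with at most $\frac16e^{J/512}$ calls returns $s$ with $\frac1J\sum_j|s_j-\frac12|\le\frac18$, with probability at least $2/3$.

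The average of $\min\{s_j,\frac12\}$ is then at least $3/8$, whereas the class contains a point where it equals $1/4$. The regret is therefore at least $1/(16J^2)$. ∎
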